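# The State Complexity of Approximating Game Player Fingerprints

Claude

*Autonomous unpublished manuscript*

***Abstract*—The probe fingerprint of any game player can be approximated uniformly by that of a probabilistic finite state transducer, through a prefix tree of exponential size. The worst-case number of states needed for error $\epsilon$ is determined for simultaneous two-player games with $G_1,G_2\ge2$ moves, under a geometric length distribution of fixed ratio $\alpha$. For 1-state probes it is $\Theta(\log^{G_1G_2}(1/\epsilon))$. For $k$-state probes, with any fixed $k\ge2$, it is $\epsilon^{-\gamma+o(1)}$, where $\gamma=\ln G_2/\ln(1/\alpha)$ is the exponent of a full lookup table on the opponent's moves. The second lower bound is attained for all small $\epsilon$ by one explicit strategy, a version of Majority that gives weight $1/r$ to the move made $r$ rounds ago. Both results hold in the uniform and $\mathcal L_2$ metrics.**

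## I. Introduction

A strategy for an iterated game may depend on the whole history of play, but simulation requires a finite encoding. Finite state machines are a standard choice, and their number of states is a standard measure of strategic complexity [1].

Fingerprinting compares strategies by their behavior against a parametrized opponent, called the probe. Ashlock and Kim [2] used the expected score against noisy versions of a fixed strategy. Tsang [3] let the probe range over all $k$-state probabilistic finite state transducers (PFTs) and recorded the length-weighted frequency of each move pair. His Theorem 4, with the construction in his Corollary 6, shows that every fingerprint is a uniform limit of fingerprints of PFTs. The approximating machine stores the opening rounds in a prefix tree.

There is reason to expect much smaller machines. Only the fingerprint has to be matched, and under geometric weights a fingerprint is specified to within $\epsilon$ by polylogarithmically many bits.

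This paper determines how far the construction can be improved, for simultaneous games with geometric weights. For 1-state probes, $\Theta(\log^{G_1G_2}(1/\epsilon))$ states are sufficient and in the worst case necessary, where $G_1$ and $G_2$ count the moves of the player and of the probe. Once the probe has a second state, no PFT improves on the exponent of the prefix tree for a certain simple deterministic player.

Both lower bounds use a player that optimizes a linear functional of the fingerprint. A machine with a nearby fingerprint must then copy that player's individual decisions, which forces it to keep many histories apart. The background needed is elementary probability and convexity, Markov's inequality for polynomials, and the prime number theorem.

Section II fixes the model, Section III proves the lemmas, and Section IV proves the bounds. Section V gives examples and discusses related work, and Section VI concludes.

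## II. Preliminary Definitions

*Notation:* Let $\mathbb Z_n=\{0,\dots,n-1\}$. The player has moveset $\Gamma_1=\mathbb Z_{G_1}$ and the probe has moveset $\Gamma_2=\mathbb Z_{G_2}$, with $G_1,G_2\ge2$. Their simultaneous moves in round $n$ are $w_n$ and $z_n$. We write $+$ and $-$ for the probe moves $0$ and $G_2-1$. Fix $\alpha\in(0,1)$ and put $\mu(n)=(1-\alpha)\alpha^{n-1}$. Constants may depend on $\alpha,G_1,G_2$ and the number $k$ of probe states.

*Definition 1:* A *player* assigns a distribution on $\Gamma_1$ to every finite history of move pairs. For a string $z$ over $\Gamma_2$, let $\pi_P(z)$ be the probability that $P$ plays $0$ in round $|z|+1$ when the opponent's earlier moves are held fixed at $z$.

A deterministic player is a map from such strings to $\Gamma_1$. Drawing all random choices in advance expresses any player as a mixture of deterministic ones.

*Definition 2:* A *PFT* draws a state and a first move from an initial distribution. In each later round it draws a new state and a move from a distribution determined by its current state and its opponent's last move. The parameters of the $k$-state probes form a product of simplices $\mathcal M_k$.

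*Definition 3* [3]: The *fingerprint* of $P$ is the function on $\mathcal M_k$ with components
$$\mathcal F_P(v)_{ab}=\sum_{n\ge1}\mu(n)\Pr(w_n=a,\ z_n=b),$$
where $P$ plays against the probe $v$. Let $d_\infty(P,Q)$ be the supremum of $\|\mathcal F_P-\mathcal F_Q\|_2$, and let $d_2(P,Q)$ be its $\mathcal L_2$ norm under normalized Lebesgue measure. Thus $d_2\le d_\infty$.

Write $\mathcal F^T_P$ for the sum over $n\le T$. Its components are polynomials in $v$ of degree at most $T$, and the omitted terms have total mass $\alpha^T$.

*Definition 4:* For either metric, $\mathcal N_k(\epsilon)$ is the least $j$ such that every player is within distance $\epsilon$ of a PFT with at most $j$ states.

## III. Definitions and Lemmas

### A. Two General Tools

*Lemma 1:* Let $T\ge2$, and let $f$ be a component of $\mathcal F_P^T-\mathcal F_Q^T$. Then $f$, and its first and second derivatives in unit directions parallel to $\mathcal M_k$, are bounded on $\mathcal M_k$ by $T^{O(1)}\big(d_2(P,Q)+\alpha^T\big)$.

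*Proof:* Markov's inequality for convex bodies [4] states that a polynomial $f$ of degree at most $T$, on a convex body of minimal width $\omega$, satisfies $\max\|\nabla f\|\le(4T^2/\omega)\max|f|$. Apply it in the affine hull of $\mathcal M_k$.

Shrink $\mathcal M_k$ towards a maximum point of $|f|$ by the factor $c/T^2$, for a small constant $c$. The resulting set has measure $T^{-O(1)}$, and on it $|f|\ge\frac12\max|f|$. The $\mathcal L_2$ norm of $f$ is at most $d_2(P,Q)+2\alpha^T$, so the bound on $f$ follows. Two more applications of Markov's inequality bound the derivatives. ■

The next lemma is a probabilistic form of the Myhill–Nerode argument.

*Lemma 2:* Let $P$ be deterministic and let $X,W$ be finite sets of strings. Suppose that for all distinct $x,x'\in X$ there is a nonempty $s$ with $xs,x's\in W$ and $\pi_P(xs)\ne\pi_P(x's)$. If $Q$ is a PFT with $j$ states, then all but at most $j$ strings $x\in X$ satisfy
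$$\sum_{s\text{ nonempty},\ xs\in W}|\pi_Q(xs)-\pi_P(xs)|\ge\tfrac12 .$$

*Proof:* Let $\pi_q(s)$ be the probability that the last output is $0$ when $Q$ is placed in state $q$ and fed $s$. Say that $q$ *suits* $x$ if $|\pi_q(s)-\pi_P(xs)|<\frac12$ for every $s$ in the sum. By hypothesis, each state suits at most one $x$.

Suppose no state suits $x$, and let $\nu$ be the distribution of the state after reading $x$. Since $\pi_P$ takes only the values 0 and 1, the sum equals $\sum_q\nu(q)\sum_s|\pi_q(s)-\pi_P(xs)|$, which is at least $\frac12$. ■

### B. Harmonic Majority

*Definition 5:* For $b\in\Gamma_2$ put $\sigma(b)=1-2b/(G_2-1)$. These values have mean zero, and $\sigma(\pm)=\pm1$. Define
$$H(z_1\cdots z_n)=\sum_{r=1}^n\frac{\sigma(z_{n+1-r})}{r}.$$
*Harmonic Majority* (HM) plays $0$ after $z$ if $H(z)\ge0$, and plays $1$ otherwise.

We will show that any two histories of length $n$ are separated by a continuation of length $o(n)$, with a margin $e^{-o(n)}$. The continuation must first be able to set a precise threshold. For this we remove primes from a denominator one by one, as Martin [5] and Croot [6] do for Egyptian fractions.

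*Lemma 3:* There is $c>0$ such that, for all large $m$, every real $y$ with $|y|\le\frac12\ln m$ is within $\exp(-cm^{2/3})$ of some sum $\sum_{r=1}^m\pm1/r$.

*Proof:* Put $h_m=\sum_{r\le m}1/r$. It suffices to approximate $\tau=(y+h_m)/2$ by a sum of reciprocals of distinct integers in $[1,m]$. Note that $\frac14\ln m\le\tau\le h_m-\frac14\ln m$.

Let $2^u$ and $3^v$ be the largest powers of 2 and 3 not exceeding $m^{1/3}/2$. Put $B=2^u3^v$, so that $m^{2/3}/24\le B\le m^{2/3}/4$, and let
$$E=\{2^i:0\le i\le u\}\cup\{3^i,\ 2\cdot3^i:1\le i\le v\}.$$

We claim that every $t\in[1,2)\cap B^{-1}\mathbb Z$ is a sum of reciprocals of distinct elements of $E$. The second part of $E$ gives every $Y/(2\cdot3^v)$ with $Y\in\mathbb Z_{3^v}$, by ternary expansion. Choose $Y$ with $2^{u-1}Y\equiv tB\pmod{3^v}$. Then $t-Y/(2\cdot3^v)$ is a multiple of $2^{-u}$ in $(0,2)$, which the first part of $E$ supplies.

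Let $p$ range over the primes in $(B/2,B]$, and let $\Pi$ be their product. The prime number theorem gives $\Pi\ge e^{B/3}$ and $\sum1/p=o(1)$. The sets $E$ and $pE$ are pairwise disjoint subsets of $[1,m]$, with total reciprocal sum below 4. The other integers in $[1,m]$ are at least 5, and their reciprocal sum exceeds $\tau$.

Subtract the reciprocals of these other integers from $\tau$ one at a time, until the remainder lies in $(1.5,1.7]$. Round the remainder to the nearest $\rho\in(B\Pi)^{-1}\mathbb Z$. For each $p$ choose an integer $c_p\in[B,2B)$ with $c_p\Pi/p\equiv\rho B\Pi\pmod p$. Then
$$\rho-\sum_p\frac{c_p}{pB}\in[1,2)\cap B^{-1}\mathbb Z .$$
By the claim, this number is represented using $E$, and each $c_p/(pB)$ is represented using $pE$. The only error is the rounding, which changes $y$ by at most $1/\Pi$. ■

The next proof uses a polynomial of degree about $\sqrt n$ that peaks at the first nonzero coefficient, a device from Borwein, Erdélyi and Kós [7].

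*Lemma 4:* Let $n$ be large, $M=\lceil n^{4/5}\rceil$ and $\beta=\exp(-n^{0.51})$. For all distinct $x,x'\in\Gamma_2^n$ there is a string $s$ with $1\le|s|\le2M$ such that $H(xs)$ and $H(x's)$ have opposite signs and absolute values at least $\beta$.

*Proof:* If $|s|=m$, then $H(xs)=H(s)+Y_m(x)$, where $Y_m(x)=\sum_{i=1}^n\sigma(x_{n+1-i})/(m+i)$. Write
$$Y_m(x)-Y_m(x')=\sum_{i=1}^n\frac{a_i}{m+i},\qquad a_i=\sigma(x_{n+1-i})-\sigma(x'_{n+1-i}).$$
Let $i_0$ be the least index with $a_{i_0}\ne0$. Then $|a_{i_0}|\ge2/G_2$, and every $|a_i|\le2$.

Let $D=\lceil2\sqrt n\ln n\rceil$, let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$, and put
$$p(t)=\mathsf T_D\Big(1+\frac{2(i_0+1-t)}n\Big),\qquad q(t)=\prod_{l=0}^D(t+M+l).$$
We have $|p(i)|\le1$ for $i_0<i\le n$, whereas $p(i_0)\ge\frac12(1+2/\sqrt n)^D\ge n^2/2$. Since $q$ increases on the positive reals,
$$\Big|\sum_ia_i\frac{p(i)}{q(i)}\Big|\ge\frac{n^2/G_2-2n}{q(i_0)}\ge(2n)^{-D-1}.$$

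In partial fractions, $p(t)/q(t)=\sum_l\lambda_l/(t+M+l)$ with $|\lambda_l|\le|p(-M-l)|\le\mathsf T_D(5)\le10^D$. Hence some $m=M+l\le2M$ satisfies
$$|Y_m(x)-Y_m(x')|\ge\frac{(2n)^{-D-1}}{(D+1)10^D}\ge4\beta .$$

Both $|Y_m(x)|$ and $|Y_m(x')|$ are at most $\ln(1+n/m)\le\frac12\ln m$. Lemma 3 therefore gives $s\in\{+,-\}^m$ with
$$\big|H(s)+\tfrac12\big(Y_m(x)+Y_m(x')\big)\big|\le\exp(-cn^{8/15})\le\beta .$$
This $s$ has the required property. ■

### C. Counts and Loops

A 1-state probe answers the move $a$ with the move $b$ with some probability $\theta_{ab}$. For $c\in\mathbb N^{\Gamma_1\times\Gamma_2}$ write $\theta^c=\prod\theta_{ab}^{c_{ab}}$.

*Definition 6:* The *level* $S(z)$ is the number of $+$ in $z$ minus the number of $-$. Define $\varphi:\mathbb Z\to\Gamma_1$ by
$$\varphi(h)=\#\{i\in\mathbb Z_{G_1-1}:h<-2i\}.$$
Thus $\varphi(h)=0$ for $h\ge0$, and $\varphi(-2a)=\varphi(1-2a)=a$ for $a\in\Gamma_1$.

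Given $z$ of length $n$, put $w_0=0$ and $w_i=\varphi(S(z_1\cdots z_{i-1}))$ for $1\le i\le n$. The *count vector* of $z$ is
$$c(z)_{ab}=\#\{1\le i\le n:w_{i-1}=a,\ z_i=b\}.$$
Call $z$ a *loop* if $S(z)=0$ and $w_n=0$. Loops are closed under concatenation, and their count vectors add.

*Lemma 5:* There are $G_1G_2-1$ loops with linearly independent count vectors.

*Proof:* Form the graph in which the letter $b$ leads from $(a,h)$ to $(\varphi(h),h+S(b))$ along an edge labelled $(a,b)$. Loops are the closed walks at $(0,0)$, and $c$ counts their labels. Every vertex leads back to $(0,0)$, by climbing to a positive level and then descending. So a linear functional $\lambda$ that vanishes on the counts of all loops also vanishes on those of every closed walk reachable from $(0,0)$.

Alternating between levels $h$ and $h-1$ gives $\lambda_{\varphi(h),+}+\lambda_{\varphi(h-1),-}=0$ for every $h$. Hence $\lambda_{a,+}=-\lambda_{a,-}$, and this value is independent of $a$. Repeating a letter $b\notin\{+,-\}$ at level $-2a$ gives $\lambda_{ab}=0$. Such functionals therefore form a space of dimension at most one. ■

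*Lemma 6:* There is a $G_1\times G_2$ stochastic matrix $\theta$ with positive rational entries such that any two rows are within total variation distance $(1-\alpha)/2$, and the numbers $\theta^c$ are pairwise distinct.

*Proof:* Choose distinct primes $p_{ab}>G_2$. Choose positive integers $n_{ab}$ congruent to 0 modulo $p_{ab}$ and to 1 modulo the other chosen primes. Put $\theta_{ab}=n_{ab}/\sum_{b'}n_{ab'}$. Adding one large multiple of $\prod p_{ab}$ to every $n_{ab}$ makes all rows as close to uniform as required.

Modulo each chosen prime, a row sum is $G_2$ or $G_2-1$, which is nonzero. So the $p_{ab}$-adic valuation of $\theta^c$ is a fixed positive multiple of $c_{ab}$. ■

## IV. Theoretical Properties

We begin with the upper bounds. The second adapts the conditioning argument of Derman and Strauch [8].

*Theorem 7:* For every player $P$ and every $T\ge2$ there is a PFT $Q$ with $d_\infty(P,Q)\le2\alpha^T$ and at most $T^{O(1)}G_2^T$ states. If $k=1$, then $O(T^{G_1G_2})$ states suffice.

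*Proof:* It is enough to arrange that $\mathcal F_Q^T=\mathcal F_P^T$.

The function $\mathcal F^T_P$ is a convex combination of truncated fingerprints of deterministic players. These lie in a space of dimension $T^{O(1)}$, so by Carathéodory's theorem $T^{O(1)}$ of them suffice. Each is implemented for $T$ rounds by a prefix tree with at most $G_2^T$ states. Let $Q$ select one of these trees by its initial distribution.

Now let $k=1$. Define the summary $s_1=w_1$. For $n\ge2$, let $s_n$ consist of $z_1$, $w_{n-1}$, $w_n$ and the counts of the pairs $(w_{i-1},z_i)$ for $2\le i<n$. A summary determines $n$, and there are $O(T^{G_1G_2})$ summaries with $n\le T$. These are the states of $Q$.

The first move of $Q$ has the same distribution as that of $P$. In state $s_n$, on input $z_n$, it draws $w_{n+1}$ from the conditional distribution given $(s_n,z_n)$ that arises when $P$ plays the uniformly random probe. It then updates the summary. Transitions on null events, and those from summaries with $n=T$, are arbitrary.

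By induction, $(s_n,z_n)$ has the same distribution for $P$ and $Q$ against the uniform probe, for every $n\le T$. Passing to another 1-state probe multiplies the probability of each $n$-round history by a factor that depends only on $(s_n,z_n)$. So the two distributions agree against every such probe. ■

Our main result is that for $k\ge2$ the factor $G_2^T$ cannot be reduced exponentially.

*Theorem 8:* Let $k\ge2$ and let $n$ be large. Every PFT $Q$ with at most $G_2^n/2$ states satisfies
$$d_2(\mathrm{HM},Q)\ge\alpha^n\exp\big(-O(n^{4/5})\big).$$

*Proof:* Consider a probe with states $h=\pm1$ that ignores its input. From state $h$ it enters state $h'$ and plays $b$ with probability
$$\frac{1+\xi\,h\,\sigma(b)+t\,hh'+\eta\,\sigma(b)\,h'}{2G_2}.$$
Its initial distribution is given by the same formula with $h=0$. Any further states are unreachable and have fixed transitions. The parameter vector $v(\xi,\eta,t)$ is affine in its arguments, and lies in $\mathcal M_k$ when $|\xi|+|\eta|+|t|\le1$.

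Write $\sigma_i=\sigma(z_i)$. The probability of the output $z_1\cdots z_m$ is
$$G_2^{-m}\,\mathbb E\prod_{i=1}^m\big(1+\xi h_{i-1}\sigma_i+t\,h_{i-1}h_i+\eta\,\sigma_ih_i\big),$$
where $h_0=0$ and $h_1,\dots,h_m$ are independent uniform signs.

Consider a term of the product that takes its only $\eta$ from factor $i$ and its only $\xi$ from factor $l$. It survives the expectation only if $i<l$ and it takes $t$ from exactly the factors between them. The coefficient of $\xi\eta$ is therefore
$$G_2^{-m}\sum_{i<l\le m}\sigma_i\sigma_l\,t^{\,l-i-1}.\tag{1}$$

Put $T=2n$, and for any player $P$ define
$$\Lambda(P)=\int_0^1\frac{\partial^2}{\partial\xi\,\partial\eta}\sum_b\sigma(b)\,\mathcal F_P^T\big(v(\xi,\eta,t)\big)_{0b}\bigg|_{\xi=\eta=0}dt .$$
Round $m$ contributes the integral of (1), multiplied by $\mu(m)\,\pi_P(z_1\cdots z_{m-1})\,\sigma_m$ and summed over $z_1,\dots,z_m$. Summing over $z_m$ removes the terms with $l<m$, and integration turns $t^{m-i-1}$ into $1/(m-i)$. With $\kappa=G_2^{-1}\sum_b\sigma(b)^2>0$, we obtain
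$$\Lambda(P)=\kappa\sum_{|z|<T}\mu(|z|+1)\,G_2^{-|z|}\,H(z)\,\pi_P(z).$$
HM maximizes every term of this sum, so
$$\Lambda(\mathrm{HM})-\Lambda(Q)=\kappa\sum_{|z|<T}\mu(|z|+1)\,G_2^{-|z|}\,|H(z)|\,|\pi_{\mathrm{HM}}(z)-\pi_Q(z)|.\tag{2}$$

Take $M$ and $\beta$ from Lemma 4. By that lemma, Lemma 2 applies with
$$X=\Gamma_2^n,\qquad W=\{z:|z|\le n+2M,\ |H(z)|\ge\beta\}.$$
Distinct elements of $X$ have disjoint sets of extensions, so $\sum_{z\in W}|\pi_{\mathrm{HM}}(z)-\pi_Q(z)|\ge G_2^n/4$. Since $n+2M<T$, the quantity (2) is at least
$$\kappa(1-\alpha)\,(\alpha/G_2)^{n+2M}\,\beta\,G_2^n/4\ \ge\ \alpha^n\exp\big(-O(n^{4/5})\big).$$
By Lemma 1 it is at most $n^{O(1)}\big(d_2(\mathrm{HM},Q)+\alpha^{2n}\big)$. The theorem follows. ■

For $k=1$ we show that the order $T^{G_1G_2}$ in Theorem 7 is necessary.

*Theorem 9:* Let $k=1$. There is a constant $C$ such that, for every large integer $R$, some deterministic player $P$ satisfies $d_2(P,Q)\ge e^{-CR}$ for all PFTs $Q$ with fewer than $R^{G_1G_2}$ states.

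*Proof:* Put $d=G_1G_2$. Take loops $B_1,\dots,B_{d-1}$ from Lemma 5, and write $B^{\mathbf i}=B_1^{i_1}\cdots B_{d-1}^{i_{d-1}}$ and $\mathbf R=(R,\dots,R)$. Let $c^*$ be the count vector of the loop $B^{\mathbf R}(+)^R(-)^R$, and let $N=\Theta(R)$ be its length. Put
$$Z=\{z:|z|=N,\ S(z)=0\}.$$

*Step 1: the player.* After $z\notin Z$, the player $P$ plays $\varphi(S(z))$, except that it plays $1$ when $S(z)=0$ and $|z|>N$. Call a deterministic player a *variant* if it follows this rule off $Z$ and plays $0$ or $1$ on $Z$. We will choose $P$ among the variants.

Take $\theta$ from Lemma 6. Let $v_\theta$ be the probe with response matrix $\theta$ whose first move is drawn from row $0$, and let $v_u$ be the uniform probe. For any player $V$ write $f_V=\sum_b(\mathcal F_V)_{0b}$. If $V$ is a mixture of variants, then
$$f_V(v_\theta)=\text{const}+\sum_{z\in Z}\pi_V(z)\,\theta^{c(z)}J(z),$$
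$$f_V(v_u)=\text{const}+\sum_{z\in Z}\pi_V(z)\,G_2^{-N}\mu(N+1).$$
Here $J(z)\le1$ is the gain in $\sum_n\mu(n)\Pr(w_n=0\mid z)$ against $v_\theta$ from playing $0$ rather than $1$ after $z$.

That choice gains $\mu(N+1)$ immediately. It affects the player's later moves only through the distribution of $z_{N+2}$, which changes by at most $(1-\alpha)/2$ in total variation. Hence
$$J(z)\ge\mu(N+1)-\tfrac12(1-\alpha)\alpha^{N+1}\ge\tfrac12\mu(N+1).$$
Later moves depend only on the level and the round, so $J(z)$ depends on $z\in Z$ only through $w_N$. In particular it takes a single value $J^*$ on the loops in $Z$.

Let $K$ be a common denominator of the entries of $\theta$, and put
$$\vartheta=\theta^{c^*}-\tfrac12K^{-N},\qquad A(z)=\theta^{c(z)}J(z)-\vartheta J^*.$$
On $Z$, let $P$ play $0$ if $A(z)<0$ and $1$ otherwise. For every mixture of variants $V$ we then have
$$\sum_{z\in Z}|A(z)|\,|\pi_V(z)-\pi_P(z)|=(f_V-f_P)(v_\theta)-\frac{\vartheta J^*G_2^N}{\mu(N+1)}\,(f_V-f_P)(v_u).\tag{3}$$

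For a loop $z\in Z$, both $\theta^{c(z)}$ and $\theta^{c^*}$ are multiples of $K^{-N}$. Therefore
$$|A(z)|\ge\tfrac14K^{-N}\mu(N+1),\tag{4}$$
and $P$ plays $0$ after $z$ exactly when $\theta^{c(z)}<\theta^{c^*}$.

*Step 2: histories that $P$ separates.* Order count vectors first by the sum of their entries and then by $\theta^c$. By Lemma 6 this is a total order $\prec$, and it is preserved by translation. After a loop $z$ of length at most $N$, the player $P$ plays $0$ exactly when $c(z)\prec c^*$.

Let $W$ consist of all strings shorter than $N$ together with the loops in $Z$. Let
$$X=\{B^{\mathbf i}(+)^h:\mathbf i\in\mathbb Z_R^{d-1},\ h\in\mathbb Z_R\}.$$
Take two distinct index pairs $(\mathbf i,h)$ and $(\mathbf i',h')$.

- If $h<h'$, append $(-)^{h+1}$. Both strings remain shorter than $N$. The first has level $-1$ and the second has level at least $0$, so $P$ plays $1$ and $0$ respectively.
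- If $h=h'$, the vectors $c(B^{\mathbf i})$ and $c(B^{\mathbf i'})$ differ by linear independence, say $c(B^{\mathbf i'})\prec c(B^{\mathbf i})$. Append $(+)^{R-h}(-)^RB^{\mathbf R-\mathbf i}$. The first string becomes a loop with count $c^*$, and the second becomes a loop with count $\prec c^*$. Again both lie in $W$, and $P$ plays $1$ and $0$.

Thus $|X|=R^d$, and Lemma 2 gives, for every $Q$ with fewer than $R^d$ states,
$$\sum_{z\in W}|\pi_Q(z)-\pi_P(z)|\ge\tfrac12.\tag{5}$$

*Step 3: a nearby fingerprint forces the rule off $Z$.* Put $T_1=C_1N$ and $T=C_2N$. The integer constants $2\le C_1<C_2$ will be chosen in that order. For large $R$ we have $T\le N^2/4$. Suppose that $d_2(P,Q)\le\alpha^T$.

Put $t_0=0$ and $t_i=-2i-\frac12$ for $i\ge1$, and define
$$\tilde S(z)=S(z)+\frac{N-|z|}{N^2},\qquad U(a,z)=\sum_{i=0}^{a-1}\big(t_i-\tilde S(z)\big).$$
For $|z|<T$ we have $|\tilde S(z)-S(z)|\le\frac14$. The increments $t_i-\tilde S(z)$ decrease with $i$, and their signs are as follows.

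- For $i\ge1$ the increment is positive exactly when $S(z)<-2i$, and its absolute value is at least $\frac14$.
- For $i=0$ it is positive exactly when $S(z)<0$, or when $S(z)=0$ and $|z|>N$. It vanishes on $Z$, and elsewhere its absolute value is at least $N^{-2}$.

So off $Z$ the move of $P$ is the unique maximizer of $U(\cdot,z)$, while on $Z$ the maximizers are $0$ and $1$. Call every other move *wrong*. A wrong move loses at least $N^{-2}$.

Obtain a distribution $p$ on $\Gamma_2$ from the uniform one by moving mass $1/(2N^2)$ from $-$ to $+$. Every $p_b$ is at least $1/(2G_2)$, and the vector with entries $p_b(S(b)-N^{-2})$ has sum zero. The derivative of $p(z)=\prod_ip_{z_i}$ along this vector is $p(z)\big(\tilde S(z)-1/N\big)$. It follows that
$$\Lambda_1(Q)=\sum_{|z|<T}\mu(|z|+1)\,p(z)\sum_a\Pr(Q\text{ plays }a\text{ after }z)\,U(a,z)$$
is a linear combination, with bounded coefficients, of components of $\mathcal F_Q^T$ and their first derivatives. These are evaluated at the probe whose moves are independent with distribution $p$.

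Lemma 1 gives $\Lambda_1(P)-\Lambda_1(Q)\le T^{O(1)}\alpha^T$. Every $z$ contributes a nonnegative amount to this difference, so
$$\sum_{|z|<T_1}\Pr(Q\text{ is wrong after }z)\le T^{O(1)}(2G_2/\alpha)^{T_1}\alpha^T\le\alpha^{T_1},\tag{6}$$
provided $C_2$ is large in terms of $C_1$. Lemma 1 and the tail bound also give $|f_Q-f_P|\le\alpha^{T_1}$ on $\mathcal M_1$.

*Step 4: it also forces the choices on $Z$.* Draw the random choices of $Q$ in advance. Replace the resulting deterministic player by the variant that plays $0$ on the same subset of $Z$. This defines a mixture of variants $V$ with $\pi_V=\pi_Q$ on $Z$.

By (6), with probability at least $1-\alpha^{T_1}$ the replacement changes no response in the first $T_1$ rounds. Hence $|f_V-f_Q|\le2\alpha^{T_1}$, and so $|f_V-f_P|\le3\alpha^{T_1}$.

Apply (3) and (4) to the loops in $Z$, and (6) to the strings shorter than $N$. This gives
$$\sum_{z\in W}|\pi_Q(z)-\pi_P(z)|\le e^{O(N)}\alpha^{C_1N},$$
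with an implied constant independent of $C_1$ and $C_2$. For large $C_1$ this contradicts (5). Therefore $d_2(P,Q)>\alpha^{C_2N}$, and $N=\Theta(R)$ completes the proof. ■

*Corollary 10:* Fix $\alpha,G_1,G_2$, and put $L=\ln(1/\epsilon)$ and $\gamma=\ln G_2/\ln(1/\alpha)$. In either metric, as $\epsilon\to0$,
$$\mathcal N_1(\epsilon)=\Theta\big(L^{G_1G_2}\big),$$
and for each fixed $k\ge2$,
$$\epsilon^{-\gamma}\exp\big(-O(L^{4/5})\big)\le\mathcal N_k(\epsilon)\le\epsilon^{-\gamma}L^{O(1)}.$$
The last lower bound holds for the single player HM.

*Proof:* For the upper bounds, take $T=\lceil\ln(2/\epsilon)/\ln(1/\alpha)\rceil$ in Theorem 7. For the lower bounds, take $R=\lfloor L/(2C)\rfloor$ in Theorem 9, and $n=\lfloor L/\ln(1/\alpha)-C'L^{4/5}\rfloor$ with a large constant $C'$ in Theorem 8. Since $d_2\le d_\infty$, each bound holds in both metrics. ■

## V. Examples and Comparison

### A. Prisoner's Dilemma

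Take $G_1=G_2=2$, with $0$ meaning cooperate, and $\alpha=0.8$ as in most figures of [3]. The worst-case number of states is $\Theta(L^4)$ for 1-state probes. For 2-state probes it is $\epsilon^{-\gamma+o(1)}$ with $\gamma\approx3.106$.

Ordinary Majority, the infinite-state example of [3], is easy for every $k$: its counter can be truncated at $O(L)$ states. Giving past moves the weights $1/r$ raises the cost, for $k\ge2$, to the largest exponent that any player can have.

### B. Description Length

Theorem 8 cannot be proved by counting distinguishable fingerprints. With $T=O(L)$, the truncated fingerprints lie in the unit ball of a normed space of dimension $L^{O(1)}$. All fingerprints are therefore covered by $\exp(L^{O(1)})$ balls of radius $\epsilon$. So for fixed $k\ge2$, a fingerprint can be specified to within $\epsilon$ by $L^{O(1)}$ bits, although a machine realizing it to that accuracy may need $e^{\Omega(L)}$ states.

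### C. Comparison

The prefix tree of [3] uses on the order of $G_2^T$ states for a deterministic player, and up to $(G_1G_2)^T$ in general. That paper gives no lower bound. Corollary 10 shows that for $k\ge2$ the deterministic rate is the correct worst-case rate over all players, even though the approximating machine may randomize with arbitrary real probabilities.

Identity (2) follows the idea of Chow's theorem [9], that a threshold function is determined by its Fourier coefficients of degree at most one. Here a second probe state makes the needed combination of those coefficients readable from the fingerprint.

Fijalkow [10] constructed a probabilistic automaton whose threshold language needs exponentially many states to track exactly. Kutay, Eryilmaz and Shroff [11] give memory lower bounds for controlling a given partially observable process, using Fano's inequality. Our bounds concern matching averaged behavior against a whole family of opponents. The exact exponent comes from Lemma 4, which separates all $G_2^n$ histories at a cost of only $e^{o(n)}$.

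Approximation by signed harmonic sums is studied for its own sake in [12], [13]. Lemma 3 is included to obtain the rate and the range of targets needed here, and no novelty is claimed for its method.

## VI. Conclusions and Future Directions

For simultaneous games with fixed geometric weights, the worst-case cost of finite state approximation is polylogarithmic in $1/\epsilon$ for one probe state and polynomial for two. Any further fixed number of probe states leaves the exponent unchanged.

The lower-order factor for $k\ge2$ remains open, between $\exp(-O(L^{4/5}))$ and $L^{O(1)}$. The estimates are not uniform as $\alpha\to1$, and they do not cover heavy-tailed length distributions. Finally, the upper bound for $k=1$ uses randomization, and we do not know whether deterministic machines attain the same order for deterministic players.
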